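# The High-Gain Lag of an Event-Triggered Consensus Protocol: An Exact Law from Abelian Sandpiles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Event-triggered consensus lets a sensor network track the average of its measurements with few transmissions. The error caused by the triggers is usually bounded in the worst case, which does not tell how large it actually is. In this work, we compute it for the protocol of Perez-Salesa et al. (2023), by showing that the protocol is a vector-valued sandpile whose topplings are the broadcasts. We consider a common threshold and noise-free ramps whose velocities have positive, rationally independent projections on their mean. We also require a non-bipartite graph or parallel velocities. As the consensus gain grows, the time-averaged error of the mean estimate approaches a fixed fraction of its worst-case bound. This fraction lies in $(1/2,3/4]$ and is given by counting spanning trees and unicycles. Like a dry friction, it does not depend on the speed of the signals.

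## 1. Introduction

Dynamic average consensus is a basic component of distributed estimation. If every sensor tracks the network average of the measurements in information form, each can run its own Kalman-Bucy filter (Ren and Al-Saggaf, 2018). Since continuous communication is not available in practice, nodes often transmit only when their estimate has moved by a threshold $\delta$ (Nowzari et al., 2019).

The usual analysis treats the gaps between current and transmitted values as bounded disturbances. It yields upper bounds on the tracking error, as in Kia et al. (2015) and in the input-to-state framework of Perez-Salesa et al. (2024). In those works, a node compares transmitted values only, and the network average is preserved. The protocol of Perez-Salesa et al. (2023) is different: a node compares its *current* estimate with the values last *transmitted* by its neighbors. The average is then perturbed, and the authors bound this perturbation by a quantity that grows with the consensus gain. For a related model with quantized neighbor states, Ceragioli and Frasca (2018) found limit points far from consensus. These results do not say how much of the worst-case error occurs while a signal is being tracked.

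The answer comes from the abelian sandpile of Dhar (1990). Its recurrent states correspond to spanning trees (Majumdar and Dhar, 1992), and its mean height is given by a count of unicycles (Merino, 1997; Kassel and Wilson, 2016). The closest model to ours is that of Gabrielov (1993), which has real heights and deterministic loading. Sandpiles have also been related to driven elastic media (Narayan and Middleton, 1994) and to the onset of sustained toppling (Levine, 2015). In these sandpiles, heights are scalar and avalanches are instantaneous. The consensus protocol has continuous relaxation, vector states and a Euclidean trigger, and its topplings do not commute.

We show that the sandpile statistics nevertheless determine its error. On a graph with $N$ nodes and $|\mathcal E|$ edges, the time-averaged error of the mean estimate tends, at high gain, to the fraction

$$
\rho_{\mathcal G}=\frac12+\frac{N-1+2N_{\rm uni}/N_{\rm tree}}{4|\mathcal E|} \tag{1}
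$$

of its worst-case bound. Here $N_{\rm tree}$ counts spanning trees, and $N_{\rm uni}$ counts connected spanning subgraphs with exactly one cycle. This holds from every initial state, for noise-free ramps whose velocities have positive, rationally independent projections on their mean, provided that the graph is non-bipartite or the velocities are parallel (Proposition 5). The main step is to prove that the vector sandpile aligns itself with the motion. We also obtain the joint law of the triggering errors for slow, parallel, non-resonant ramps, and extend (1) in an iterated limit to $C^1$ signals that meet the same conditions almost everywhere. We know of no earlier exact error law for this protocol.

### 1.1 Notation

Let $\mathbb 1=[1,\dots,1]^\top$ and let $\|\cdot\|$ be the Euclidean norm. Inequalities between vectors are componentwise. Dropping a node index denotes the stacked variable, on which $N\times N$ matrices act through the node index. We write $\langle g\rangle$ for the limit of $T^{-1}\int_0^T g\,dt$ along a sequence $T\to\infty$, refined so that the limits in use exist. Long-run distributions are defined in the same way. All statements hold for every such sequence.

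## 2. Problem Statement

Consider $N\ge2$ sensors on a connected, simple, undirected graph $\mathcal G=(\mathcal V,\mathcal E)$, with adjacency matrix $A$ and Laplacian $Q$. Node $i$ has neighbor set $\mathcal N_i$, degree $d_i$, and $d_S(i)$ neighbors in a set $S\subseteq\mathcal V$. It holds a signal $z_i(t)\in\mathbb R^n$ and estimates $\bar z=\frac1N\sum_i z_i$ by the protocol of Perez-Salesa et al. (2023):

$$
\dot p_i=-\kappa_1p_i+\kappa_2\sum_{j\in\mathcal N_i}(\hat z_i-q_j),\qquad \hat z_i=z_i-p_i. \tag{2}
$$

Here $\kappa_1,\kappa_2>0$, and $q_j$ is the value last broadcast by node $j$. The triggering error is $u_i=\hat z_i-q_i$. When $\|u_i\|$ reaches $\delta$, node $i$ has an *event* and sets $q_i=\hat z_i$.

A *trajectory* is any solution in which $\|u_i\|\le\delta$ at all times and events occur only when $\|u_i\|=\delta$. Thus, a node that merely touches the threshold may transmit or not. Initial conditions are arbitrary.

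**Remark 1.** The original trigger also enforces a minimum time between events. For the signals considered here, $\dot{\hat z}_i$ is bounded along each trajectory, so a small enough minimum time never acts. We omit it.

The error of the mean estimate is $\bar p=\bar z-\frac1N\sum_i\hat z_i$. Summing (2) gives

$$
\dot{\bar p}=-\kappa_1(\bar p-Kr),\qquad K=\frac{2|\mathcal E|}{N}\frac{\kappa_2}{\kappa_1}\delta,\qquad r=\frac{\sum_i d_iu_i}{2|\mathcal E|\delta}. \tag{3}
$$

With continuous communication $\bar p\to0$, so this error is entirely due to the triggers. Since $\|r\|\le1$, we have $\limsup\|\bar p\|\le K$. This is the bound of Perez-Salesa et al. (2023), with the mean degree in place of the root-mean-square degree.

The goal is to find $\langle\bar p\rangle/K=\langle r\rangle$ for ramps

$$
z_i(t)=z_i(0)+\nu a_it,
$$

where $\nu>0$ and $e=\frac1N\sum_i a_i$ is a unit vector. For $x\in\mathbb R^n$, let $x^\parallel=e^\top x$ and $x^\perp=x-x^\parallel e$. Define

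$$
\alpha_i=a_i^\parallel,\qquad \gamma=\frac{\kappa_1}{\kappa_2},\qquad s=\frac{\nu}{\kappa_2\delta}.
$$

Both $\gamma$ and $s$ vanish as $\kappa_2\to\infty$, and we assume $\gamma,s\le1$.

## 3. The Protocol as a Sandpile

We measure time in units of $1/\kappa_2$ and signals in units of $\delta$. Then $\kappa_2=\delta=1$, $\kappa_1=\gamma$ and $\dot z_i=sa_i$.

The positive constants $c,C,\tau_0,L$ below depend only on $\mathcal G$ and the $a_i$, and $c,C$ may change from line to line. The symbol $o(1)$ refers to $t\to\infty$ along a fixed trajectory.

### 3.1 Loads and Topplings

Let $M=\gamma I+Q$, $m_i=d_i+\gamma$ and $\xi_i=\dot{\hat z}_i$. Note that $M\mathbb 1=\gamma\mathbb 1$ and that $\gamma M^{-1}$ is doubly stochastic. Define the *load* $h=\dot z+\gamma z-Mq$. By (2),

$$
h_i=\xi_i+m_iu_i,\qquad \dot u_i=\xi_i,\qquad \dot\xi_i=-m_i\xi_i+\gamma sa_i, \tag{4}
$$

where the differential equations hold between events.

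At an event of node $i$, call the unit vector $w=u_i$ its *step*. The event resets $u_i$ to zero and adds $w$ to $\xi_j$ for each $j\in\mathcal N_i$. Hence node $i$ loses the load $m_iw$, each neighbor gains $w$, and $\gamma w$ is dissipated. This is a toppling rule with vector-valued sand.

Once the event instants are given, the dynamics of $X=(\xi_i,m_iu_i)_{i\in\mathcal V}$ are linear. They are the forward equations of a *token* with $2N$ states:

- A token *waiting* at $i$, which corresponds to $\xi_i$, becomes *ready* at rate $m_i$.
- A token ready at $i$, which corresponds to $m_iu_i$, leaves at the next event of $i$. It is destroyed with probability $\gamma/m_i$. Otherwise it starts waiting at a uniformly chosen neighbor.

The input $\gamma sa_i$ enters the waiting state of node $i$.

Let $\Delta(t)$ be the time since the last event in the network. Let $\epsilon(t)$ be the largest value of $1-w^\parallel$ among the latest steps of the $N$ nodes, and let $\bar\epsilon=\limsup_{t\to\infty}\epsilon(t)$.

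**Proposition 1.** *Let $\alpha_i>0$ for all $i$, and let $v=\gamma sM^{-1}a$. Every trajectory has the following properties after a finite time.*

*(a) $\|\xi_i\|\le C$, and events of the same node are at least $\tau_0$ apart. Moreover, $\lim q(t)/t=\langle\xi\rangle=v$, with $cs\le v_i^\parallel\le Ns$.*

*(b) Each $\xi_i$ and $u_i$ is within $o(1)$ of the convex cone generated by $a_1,\dots,a_N$. Every step has $w^\parallel\ge c$, and $\langle\|\xi_i\|\rangle\le Cs$.*

*(c) Any $L$ consecutive event instants include an event of every node.*

*(d) Every nonempty $S\subseteq\mathcal V$ contains a node $i$ with*

$$
h_i^\parallel\ge d_S(i)-N\epsilon+\gamma s\alpha_i\Delta-o(1).
$$

*(e) For $\phi=M^{-1}h^\parallel$ and every $k\in\mathbb Z^N$,*

$$
|\gamma k^\top M^{-1}\alpha|\;\big|\langle\exp(2\pi\mathrm i\,k^\top\phi)\rangle\big|\le C\|k\|\,\bar\epsilon .
$$

**Proof.** (a) Let $\omega=\gamma z-M\hat z$. For any $C^1$ signals, (2) gives

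$$
\xi=\dot z+\omega-Au,\qquad \dot\omega=-M\big(\omega+\dot z-Au-\gamma M^{-1}\dot z\big). \tag{5}
$$

Along each eigenvector of $M$, the variable $\omega$ is the output of a stable first-order filter with unit gain and input bounded by $C$. Thus $\omega$ and $\xi$ are eventually bounded by $C$, which gives $\tau_0$. Since $\omega$ and $u$ are bounded, $\hat z/t$ and $q/t$ tend to $v$. The bounds on $v_i^\parallel$ hold because $\gamma M^{-1}$ is stochastic and $\sum_i\alpha_i=N$.

(b) By (a), every node has infinitely many events, so a token is destroyed almost surely. The contribution of $X(0)$ to $X(t)$ therefore tends to zero. The contribution of the input lies in the cone, where $x^\parallel\ge c\|x\|$. Both inequalities follow, using $\langle\xi_i^\parallel\rangle\le Ns$.

(c) While node $i$ is silent, $h_i^\parallel$ is bounded and nondecreasing, and it gains at least $c$ at each event of a neighbor. Hence the numbers of events in any interval satisfy $n_j\le C(n_i+1)$ for $j\in\mathcal N_i$. By connectivity, $n_i=0$ implies $\sum_jn_j\le C$.

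(d) We use the last-firing argument from chip-firing (Björner et al., 1991). Choose $i\in S$ whose latest event, at time $\sigma$, is the oldest. Then $h_i(t)$ equals $\xi_i(\sigma^-)+\gamma sa_i(t-\sigma)$ plus the steps of its neighbors during $[\sigma,t]$. These steps include the latest one of each neighbor in $S$. By (b), the others have positive parallel part, and $\xi_i^\parallel(\sigma^-)\ge-o(1)$.

(e) Between events, $\dot\phi=v^\parallel$. A step $w$ of node $i$ changes $\phi_i$ by $-w^\parallel$, which equals $1-w^\parallel$ modulo one. Thus $\chi=\exp(2\pi\mathrm i\,k^\top\phi)$ satisfies $\dot\chi=2\pi\mathrm i\,(k^\top v^\parallel)\chi$, with jumps of size at most $2\pi\|k\|(1-w^\parallel)$. By (a) and (b), the long-run event rate is at most $Cs$. Integrating over $[0,T]$, dividing by $sT$ and letting $T\to\infty$ gives the claim. ∎

### 3.2 Recurrent Configurations

Call $y\in\mathbb R^N$ *stable* if $y_i<m_i$ for all $i$. Call it *allowed* if every nonempty $S\subseteq\mathcal V$ contains a node with $y_i\ge d_S(i)$. Let $\mathcal R$ be the set of stable, allowed vectors, and let $Y$ be uniformly distributed on $\mathcal R$.

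We use one published result. Fix a node $j$, and consider the integer vectors $(\eta_i)_{i\ne j}$ with $0\le\eta_i<d_i$ such that every nonempty $S\subseteq\mathcal V\setminus\{j\}$ contains a node with $\eta_i\ge d_S(i)$. These are the recurrent sandpiles with sink $j$. There are $N_{\rm tree}$ of them (Majumdar and Dhar, 1992), and

$$
\text{the mean of }\ d_j+\sum_{i\ne j}\eta_i\ \text{ over them is }\ |\mathcal E|+\frac{N_{\rm uni}}{N_{\rm tree}} \tag{6}
$$

(Merino, 1997; see Kassel and Wilson, 2016, Section 6).

The next proposition puts known facts in the form that we need. Part (a) combines the fundamental domain of Gabrielov (1993) with the least action principle of Fey et al. (2010).

**Proposition 2.** *(a) For every $y$, there is a least $\ell(y)\in\mathbb Z^N$ such that $y-M\ell(y)$ is stable. We have $\ell(y)\le0$ if $y$ is stable, $\ell(y)\ge0$ if $y$ is allowed, and*

$$
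\gamma\|\ell(y)-\ell(y')\|_\infty\le\|y-y'\|_\infty+\gamma. \tag{7}
$$

*The set $\mathcal R=\{\ell=0\}$ is a fundamental domain of $M\mathbb Z^N$.*

*(b) As $\gamma\to0$, $\mathbb E\,\mathbb 1^\top Y\to2|\mathcal E|\rho_{\mathcal G}$.*

**Proof.** (a) The set of $k\in\mathbb Z^N$ with $y-Mk$ stable contains large multiples of $\mathbb 1$. It is bounded below because $M^{-1}\ge0$. It is closed under minima because the off-diagonal entries of $M$ are nonpositive. So $\ell$ exists, is nondecreasing, and satisfies $\ell(y+Mk)=\ell(y)+k$. Together with $M\mathbb 1=\gamma\mathbb 1$, this gives (7). Clearly $\ell(y)\le0$ for stable $y$.

Suppose that $\ell=\ell(y)$ has a negative entry, and let $S$ be the set where it is smallest. For $i\in S$, we have $(M\ell)_i\le d_S(i)-m_i$, and so $y_i<d_S(i)$. Thus $y$ is not allowed. Conversely, if $y$ is stable and $y_i<d_S(i)$ on a nonempty set $S$, then $y+M\mathbb 1_S$ is stable, so $\ell(y)\ne0$. Hence $\mathcal R=\{\ell=0\}$, and this set meets each coset of $M\mathbb Z^N$ once.

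(b) Taking singletons for $S$ shows that $y\ge0$ on $\mathcal R$. Taking $S=\mathcal V$ shows that some $y_j$ lies in $[d_j,d_j+\gamma)$. The points with two such coordinates have volume $O(\gamma^2)$. The rest of $\mathcal R$ is the disjoint union of the boxes

$$
[d_j,d_j+\gamma)\times\prod_{i\ne j}[\eta_i,\eta_i+1),
$$

where $\eta$ is recurrent with sink $j$. Each box has volume $\gamma$. By (6), the limit is $|\mathcal E|+N_{\rm uni}/N_{\rm tree}+(N-1)/2=2|\mathcal E|\rho_{\mathcal G}$. ∎

## 4. Main Results

We start with parallel velocities, which include all scalar signals. In this case the whole joint law of the triggering errors can be found, without requiring a small $\gamma$.

**Proposition 3.** *Fix $\gamma$, and let $a_i=\alpha_ie$ with $\alpha_i>0$. Suppose that the entries of $M^{-1}\alpha$ are linearly independent over $\mathbb Q$. As $s\to0$, for any choice of trajectories, the long-run distribution of $(u_i/\delta)_{i\in\mathcal V}$ converges weakly to that of $(Y_ie/m_i)_{i\in\mathcal V}$.*

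**Proof.** By Proposition 1(b), $X^\perp\to0$ and $\bar\epsilon=0$. By Proposition 1(e) and Weyl's criterion, $h^\parallel$ is uniformly distributed modulo $M\mathbb Z^N$.

Let $\mu$ be a limit point, as $s\to0$, of the long-run distributions of the uniformly bounded vector $h^\parallel$. By Proposition 1(d), $\mu$ is carried by the closed set of allowed vectors. Since $\langle\|h_i-m_iu_i\|\rangle\le Cs$, it is also carried by $\{y\le m\}$. Its projection modulo $M\mathbb Z^N$ is uniform, so it gives no mass to the hyperplanes $y_i=m_i$. Hence $\mu$ is carried by the fundamental domain $\mathcal R$ and is uniform on it. The bound on $h_i-m_iu_i$ transfers this law to $u$. ∎

Sensors that measure different coordinates produce non-parallel velocities. The steps then leave the lattice, and each one shifts the phase $\phi$ by $1-w^\parallel$. The input moves the relative phases by only $O(\gamma)$ per event, so we need $\bar\epsilon$ to be much smaller than $\gamma$. The next result shows that the network achieves this by itself.

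**Proposition 4.** *Let $\mathcal G$ be non-bipartite and $\alpha_i>0$ for all $i$. There is $\gamma_0>0$ such that, for $\gamma\le\gamma_0$ and $s\le1$, every trajectory satisfies*

$$
\limsup_{t\to\infty}\|X^\perp(t)\|\le C\gamma^{2/3},\qquad \bar\epsilon\le C\gamma^{4/3}. \tag{8}
$$

**Proof.** All times are taken late enough for Proposition 1 to apply.

*Step 1: tokens mix.* Consider the token of Section 3.1 without destruction. We claim that there are constants $B\ge L$ and $\beta>0$ with the following property. For two tokens started at the same time in any states, their distributions after $B$ event instants are within total variation distance $1-\beta$.

Let $\eta=\min\{\tau_0,1/(N+1)\}$, and let $\sigma_j(t)$ be the first event instant of node $j$ in $[t,\infty)$. We use the following rule.

> (∗) If a token is waiting at $j$ at time $t$, and $t'\in[t+\eta,t+1]$, then it leaves at $\sigma_j(t')$ with probability at least $\exp(-N)(1-\exp(-\eta))$.

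Indeed, it only has to become ready during an interval of length at least $\eta$ that begins by time $t+1$, and $1\le m_j\le N$.

By Proposition 1(a),(c), each move of this kind spans a bounded number of event instants. Each prescribed neighbor is chosen with probability at least $1/N$. It therefore suffices to construct routes for the two tokens, with boundedly many moves, that end in the same event.

Assign to an initially ready token the next event of its node. Assign $\sigma_j(t+\eta)$ to a token that starts waiting at $j$ at time $t$. Repeatedly move the token with the earlier event one edge towards the other, or to any neighbor if they start at the same node. After at most $N$ moves, they are on adjacent nodes with assigned times $\sigma\le\sigma'$, and both arrived no later than $\sigma$. If $\sigma'\ge\sigma+\eta$, move the earlier token to the other node. It is assigned $\sigma'$, and we are done.

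Otherwise, the two events form a *close pair*: they occur at adjacent nodes, less than $\eta$ apart, and end routes of the first and second token respectively. Call this pair generation $0$.

Suppose that generation $g$ is a set of close pairs that uses at most one event per node, and whose edges form a connected subgraph. All its times then lie in an interval $[T-N\eta,T]$. For each pair on nodes $(i,j)$ and each $l\in\mathcal N_j$, move the tokens to $(j,l)$. Assign them $\sigma_j(T+\eta)$ and $\sigma_l(T+\eta)$, as (∗) permits. If these times differ by at least $\eta$ for some choice, the earlier token joins the later one as above. Otherwise, the new pairs form generation $g+1$. It again uses one event per node. Its edges are connected, because they include the old ones (take $l=i$) and each touches an old node.

Let $j_0$ be the node of the second token in generation $0$. In generation $g\ge1$, the first token can be at the end of any walk of length $g-1$ from $j_0$. The second can be at the end of any walk of length $g$. Since $\mathcal G$ is non-bipartite, there is a closed walk through $j_0$ of odd length $g\le3N$. There is also one of even length $g-1$. In that generation both tokens can be at $j_0$, where they take the same event. This proves the claim.

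*Step 2: recursions for the misalignment.* Divide time into blocks $(t_b,t_{b+1}]$, each containing $B$ event instants and ending at one. Let $I_b=\gamma s(t_{b+1}-t_b)$.

Let $H=\sum_ih_i$, which is the sum of the entries of $X$. By Proposition 1(b), $H^\parallel\ge c$ just after an event. It increases between events, so $c\le H^\parallel\le C$ throughout. Define

$$
W=X^\perp-X^\parallel\frac{H^\perp}{H^\parallel},\qquad D_b=\|W(t_b)\|_1,\qquad F_b=\|H^\perp(t_b)\|,
$$

where $\|\cdot\|_1$ sums the absolute values of all coordinates. The $2N$ entries of $W$ sum to zero.

For $t$ in block $b$, let $P$ be the column-stochastic transition matrix, from $t_b$ to $t$, of the token of Step 1. Each event dissipates a load of norm $\gamma$, so

$$
X(t)=PX(t_b)+O\big(\gamma+\gamma s(t-t_b)\big).
$$

The map $X\mapsto W$ commutes with $P$, and it is Lipschitz on bounded sets where $H^\parallel\ge c$. Hence $\|W(t)\|_1\le D_b+C(\gamma+\gamma s(t-t_b))$. Over a whole block, Step 1 and Dobrushin's inequality show that $P$ contracts zero-sum vectors by the factor $1-\beta$. Therefore,

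$$
D_{b+1}\le(1-\beta)D_b+C(\gamma+I_b). \tag{9}
$$

Since $\sum_ia_i^\perp=0$, the vector $H^\perp$ changes only at events, by $-\gamma w^\perp$ for each step. In terms of the values just before the event,

$$
w^\perp=\frac{w^\parallel}{H^\parallel}H^\perp+O(\|W\|_1),\qquad c\le \frac{w^\parallel}{H^\parallel}\le C.
$$

For small $\gamma$, it follows that

$$
F_{b+1}\le(1-c\gamma)F_b+C\gamma(D_b+\gamma+I_b). \tag{10}
$$

Throughout block $b$, including left limits, we also have

$$
\|X^\perp(t)\|\le C\big(D_b+F_b+\gamma+\gamma s(t-t_b)\big). \tag{11}
$$

*Step 3: alignment is reached.* By Proposition 1(a), event instants occur at a long-run rate of at least $cs$. So the upper limit of the averages of $I_b$ is at most $C\gamma$. The sequences $D_b$ and $F_b$ are bounded, and averaging (9) and then (10) gives the same bound for their averages. Hence

$$
I_b+D_b+F_b\le C\gamma\quad\text{for arbitrarily large }b. \tag{12}
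$$

*Step 4: alignment persists.* We first bound the length of a silence. By (4), $\|\xi_i\|\le C(\exp(-\Delta)+\gamma)$. Apply Proposition 1(d) with $S=\mathcal V$, and use $h_i^\parallel\le m_i+\|\xi_i\|$. At late times this gives $\gamma s\Delta\le C(\gamma+\epsilon+\exp(-\Delta))$. Treating $\Delta\le\log(1/\gamma)$ and $\Delta>\log(1/\gamma)$ separately, we obtain

$$
\gamma s\Delta\le C\big(\gamma\log(1/\gamma)+\epsilon\big). \tag{13}
$$

Let $\theta=\gamma^{2/3}$, and consider the property

$$
I_b\le\theta,\qquad D_b\le C_1\theta,\qquad F_b\le C_2\theta. \tag{14}
$$

Choose $C_1$ and then $C_2$ so large that (9), (10) and (14) imply the last two inequalities for $b+1$.

Assume (14). By (11), $\|X^\perp\|\le C\theta$ in block $b$, and also in block $b+1$ as long as $\gamma s(t-t_{b+1})\le\theta$. Every node has an event in block $b$, and each step satisfies $1-w^\parallel\le\|w^\perp\|^2$. Hence $\epsilon\le C\theta^2$ on that initial part of block $b+1$.

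If $I_{b+1}>\theta$, this part has length $\theta/(\gamma s)$ and consists of at most $B$ intervals without events. Then (13) gives $\theta\le C(\gamma\log(1/\gamma)+\theta^2)$, which is false for small $\gamma$. So (14) passes from $b$ to $b+1$. By (12), it holds for all large $b$, and (8) follows from (11). ∎

The error law uses the following assumption.

**Assumption 1.** (i) $\alpha_i>0$ for all $i$. (ii) The numbers $\alpha_1,\dots,\alpha_N$ are linearly independent over $\mathbb Q$. (iii) The graph is non-bipartite, or all $a_i$ are parallel.

Condition (ii) excludes a set of velocities of measure zero. Condition (iii) always holds for scalar signals.

**Proposition 5.** *Fix $\mathcal G$ and $a_1,\dots,a_N$ satisfying Assumption 1. As $(\gamma,s)\to(0,0)$, uniformly over trajectories,*

$$
\frac{\langle\bar p\rangle}{K}\longrightarrow\rho_{\mathcal G}\,e,
$$

*and the event rate of every node, in the original units, is asymptotic to $\nu/\delta$. In particular, this holds as $\kappa_2\to\infty$ with $\kappa_1,\delta,\nu$ fixed.*

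**Proof.** Take any sequence of parameters with $(\gamma,s)\to(0,0)$, and any trajectories. The bounds (8) hold by Proposition 4, or by Proposition 1(b) if the $a_i$ are parallel.

First, we show that $\phi$ becomes uniform modulo $\mathbb Z^N$. Fix $k\in\mathbb Z^N\setminus\{0\}$. If $k^\top\mathbb 1\ne0$, then $\gamma k^\top M^{-1}\alpha\to k^\top\mathbb 1$. Otherwise, $k^\top M^{-1}\alpha\to(Q^+k)^\top\alpha$, where $Q^+$ is the pseudoinverse. This limit is nonzero, because $Q^+k$ is a nonzero rational vector. In both cases, Proposition 1(e) and (8) give

$$
\langle\exp(2\pi\mathrm i\,k^\top\phi)\rangle=O(\gamma^{1/3}).
$$

Hence the long-run distribution of $\phi$ on the torus converges weakly to the uniform one.

Next, define

$$
\Phi(y)=\mathbb 1^\top\big(y-M\ell(y)\big)=\mathbb 1^\top y-\gamma\mathbb 1^\top\ell(y).
$$

The function $\phi\mapsto\Phi(M\phi)$ is $\mathbb Z^N$-periodic and bounded by $C$, and its integral over the torus is $\mathbb E\,\mathbb 1^\top Y$. By (7), it varies by at most $C(\lambda+\gamma)$ on a cube of side $\lambda$. Partition the torus into such cubes, pass to the limit, and then let $\lambda\to0$. With Proposition 2(b), this gives

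$$
\langle\Phi(h^\parallel)\rangle\to2|\mathcal E|\rho_{\mathcal G}. \tag{15}
$$

It remains to compare $\Phi(h^\parallel)$ with the actual total load. By Proposition 1(d), $h^\parallel+(N\epsilon+o(1))\mathbb 1$ is allowed. By (4), $h^\parallel-(\|\xi\|+\gamma)\mathbb 1$ is stable. Proposition 2(a) therefore gives

$$
\gamma\|\ell(h^\parallel)\|_\infty\le C(\epsilon+\|\xi\|+\gamma)+o(1).
$$

Averaging in time, $|\langle\mathbb 1^\top h^\parallel-\Phi(h^\parallel)\rangle|\le C(\gamma+s)$. On the other hand, (4) gives $\langle\mathbb 1^\top h^\parallel\rangle=2|\mathcal E|\langle r^\parallel\rangle+O(\gamma+s)$. Thus $\langle r^\parallel\rangle\to\rho_{\mathcal G}$ by (15), while $\langle r^\perp\rangle\to0$ by (8). The first claim follows from (3).

Finally, $v_i^\parallel/s\to1$, and late steps have $w^\parallel=1-O(\gamma^{4/3})$. So the event rate of node $i$ is asymptotic to $s$, which is $\nu/\delta$ in the original units. ∎

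**Remark 2.** Condition (ii) cannot be dropped. Give identical scalar ramps and initial states to all nodes of a $d$-regular graph, so that they transmit together. Proposition 1(d) gives $(d+\gamma)\langle u_i^\parallel\rangle\ge d-s$, and so $\langle\bar p\rangle/K\to e$. The worst-case bound is asymptotically attained in this resonant case.

The limit in Proposition 5 depends on the direction of motion but not on its speed. The same friction law holds along curved paths.

**Proposition 6.** *Let $z_i\in C^1([0,T_f])$ and $p_i(0)=0$. Suppose that, for almost every $t$, $\dot{\bar z}(t)\ne0$ and the vectors $a_i=\dot z_i(t)/\|\dot{\bar z}(t)\|$ satisfy Assumption 1. Set $\kappa_2=\Lambda/\delta$ and $\kappa_1=\gamma\kappa_2$. Then, for $0\le t_1<t_2\le T_f$,*

$$
\lim_{\substack{\gamma\to0\\ \Lambda\to\infty}}\ \limsup_{\delta\to0}\left\|\int_{t_1}^{t_2}\left(\frac{\bar p}{K}-\rho_{\mathcal G}\frac{\dot{\bar z}}{\|\dot{\bar z}\|}\right)dt\right\|=0.
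$$

**Proof.** Fix $\gamma$ and $\Lambda$, and let $\delta\to0$. By (3), $\|\bar p\|\le K$ and $\int_{t_1}^{t_2}(\bar p/K-r)\,dt=O(1/\kappa_1)$, which vanishes. So we may replace $\bar p/K$ by $r$.

By (5), the normalized state $(\omega,u)$ is driven only by the input $\dot z/\Lambda$. Its initial value is $O(1/\delta)$. It therefore stays in a fixed compact set after a time $O(\delta\log(1/\delta))$ in the original units.

Write $e(t)=\dot{\bar z}(t)/\|\dot{\bar z}(t)\|$, and fix $t^*\in(0,T_f)$ at which the hypothesis holds. Let $\zeta(t^*)$ be the supremum of $\|\langle r\rangle-\rho_{\mathcal G}e(t^*)\|$ over the trajectories of ramps with velocities $\dot z_i(t^*)$.

Given $\lambda>0$, there is an integer $J$ with the following property. Suppose that a trajectory starts in the compact set, and that its input stays within $1/J$ of $\dot z(t^*)/\Lambda$ for a normalized time $J$. Then some $T\in[1,J]$ satisfies

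$$
\left\|\frac1T\int_0^Tr\,dt-\rho_{\mathcal G}e(t^*)\right\|\le\zeta(t^*)+\lambda. \tag{16}
$$

Otherwise, take counterexamples with $J\to\infty$. They have bounded states and derivatives, and a common minimum time between events of each node. Along a subsequence, the event instants converge, and so do the states away from them. The limit is a ramp trajectory, since touching the threshold without transmitting is permitted. For this limit, the left side of (16) is at least $\zeta(t^*)+\lambda$ for all $T\ge1$. This contradicts the definition of $\zeta$.

Now cover a small fixed interval around $t^*$ by consecutive intervals satisfying (16). The uncovered remainder has length at most $J/\kappa_2\to0$. By Lebesgue differentiation, every weak-$*$ limit $r_0$ of $r$ as $\delta\to0$ satisfies $\|r_0(t)-\rho_{\mathcal G}e(t)\|\le\zeta(t)$ almost everywhere. By Proposition 5, $\zeta(t)\to0$ as $\gamma\to0$ and $\Lambda\to\infty$. Since $\|r_0\|\le1$, dominated convergence completes the proof. ∎

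## 5. Examples

Consider a planar target with constant velocity $\dot x$, both of whose components are nonzero. Each sensor measures one or both position coordinates and has a diagonal information matrix $\mathcal Z_i$, as in the experiments of Perez-Salesa et al. (2023). Without measurement noise, $z_i=\mathcal Z_ix$. Then $\alpha_i$ is proportional to $\dot x^\top\mathcal Z_i\sum_j\mathcal Z_j\dot x$, which is positive. A nontrivial rational combination of these numbers is a nonzero polynomial in the sensor precisions. Hence, on a non-bipartite graph, Assumption 1 holds for almost every choice of precisions.

For two nodes with scalar signals, $\mathcal R$ is the L-shaped set $[0,1+\gamma)^2\setminus[0,1)^2$. For small $\gamma$, Proposition 3 says that one node sits near its threshold while the error of the other is nearly uniform on $[0,\delta]$. This explains the value $3/4$. Independent sawtooth errors would predict $1/2$, and zero-mean errors would predict no lag.

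Table 1 lists exact values of (1).

*Table 1. The coefficient $\rho_{\mathcal G}$.*

| Graph | $N_{\rm tree}$ | $N_{\rm uni}$ | $\rho_{\mathcal G}$ |
|---|---|---|---|
| Any tree | 1 | 0 | $3/4$ |
| Triangle | 3 | 1 | $13/18$ |
| Cycle on 5 nodes | 5 | 1 | $18/25$ |
| Complete graph on 4 nodes | 16 | 15 | $45/64$ |

Each unicycle arises in at least three ways by adding an edge to a spanning tree, so $3N_{\rm uni}\le(|\mathcal E|-N+1)N_{\rm tree}$. Therefore $1/2<\rho_{\mathcal G}\le3/4$, with equality only for trees. Moreover, $2\rho_{\mathcal G}-1$ is the looping rate of loop-erased random walk on $\mathcal G$ (Kassel and Wilson, 2016, Section 4). The rates $5/16$ and $5/18$ of the square and triangular lattices correspond to the coefficients $21/32$ and $23/36$.

## 6. Conclusions

We have identified the event-triggered consensus protocol (2) as a vector-valued sandpile. For noise-free ramps satisfying Assumption 1, its mean estimate lags at high gain by the fraction $\rho_{\mathcal G}$ of the worst-case bound. Raising $\kappa_2$ alone thus increases the actual error linearly, while the event rate tends to $\nu/\delta$. The effect comes from comparing a current estimate with transmitted ones, and it is absent from protocols that preserve the average. The results do not cover measurement noise, non-parallel velocities on bipartite graphs, or signals that move against the average.

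## References

Björner, A., Lovász, L., and Shor, P.W. (1991). Chip-firing games on graphs. *European Journal of Combinatorics*, 12, 283–291.

Ceragioli, F. and Frasca, P. (2018). Consensus and disagreement: the role of quantized behaviors in opinion dynamics. *SIAM Journal on Control and Optimization*, 56, 1058–1080.

Dhar, D. (1990). Self-organized critical state of sandpile automaton models. *Physical Review Letters*, 64, 1613–1616.

Fey, A., Levine, L., and Peres, Y. (2010). Growth rates and explosions in sandpiles. *Journal of Statistical Physics*, 138, 143–159.

Gabrielov, A. (1993). Abelian avalanches and Tutte polynomials. *Physica A*, 195, 253–274.

Kassel, A. and Wilson, D.B. (2016). The looping rate and sandpile density of planar graphs. *American Mathematical Monthly*, 123, 19–39. arXiv:1402.4169.

Kia, S.S., Cortés, J., and Martínez, S. (2015). Distributed event-triggered communication for dynamic average consensus in networked systems. *Automatica*, 59, 112–119.

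Levine, L. (2015). Threshold state and a conjecture of Poghosyan, Poghosyan, Priezzhev and Ruelle. *Communications in Mathematical Physics*, 335, 1003–1017.

Majumdar, S.N. and Dhar, D. (1992). Equivalence between the Abelian sandpile model and the $q\to0$ limit of the Potts model. *Physica A*, 185, 129–145.

Merino, C. (1997). Chip firing and the Tutte polynomial. *Annals of Combinatorics*, 1, 253–259.

Narayan, O. and Middleton, A.A. (1994). Avalanches and the renormalization group for pinned charge-density waves. *Physical Review B*, 49, 244–256.

Nowzari, C., Garcia, E., and Cortés, J. (2019). Event-triggered communication and control of networked systems for multi-agent consensus. *Automatica*, 105, 1–27.

Perez-Salesa, I., Aldana-López, R., and Sagüés, C. (2023). Event-triggered consensus for continuous-time distributed estimation. *22nd IFAC World Congress*. arXiv:2310.18150.

Perez-Salesa, I., Aldana-López, R., and Sagüés, C. (2024). NN-ETM: Enabling safe neural network-based event-triggering mechanisms for consensus problems. arXiv:2403.12567.

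Ren, W. and Al-Saggaf, U.M. (2018). Distributed Kalman-Bucy filter with embedded dynamic averaging algorithm. *IEEE Systems Journal*, 12, 1722–1730.
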